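# Federated Learning with Arbitrary Client Sampling: Minimax Convergence Rates With and Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Xiao, Wang, Huang and Tassiulas bounded the error of federated averaging under arbitrary client sampling probabilities. Their bound grows with the condition number $\kappa$ and the number $E$ of local steps, and it diverges when any probability tends to zero. We give an algorithm with the same sampling and local budget whose bound is smaller by a factor of order at least $\kappa E$. It needs no smoothness. When the losses are smooth, it also removes the effect of data heterogeneity at an accelerated linear rate. We then prove lower bounds for all randomized algorithms and every sampling distribution. If no client dominates the objective, the bounds match up to absolute constants both before smoothness becomes useful and after the linear phase ends. In between, for clients with a common ratio of smoothness to gradient bound, they match up to logarithms in the number of rounds, except in one explicit window. Finally, for non-smooth losses at high accuracy, we give sampling probabilities that minimize the expected wall-clock time up to a constant.

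## I. Introduction

In federated learning (FL), a server trains a model on data held by $N$ clients, of which only $K$ are drawn in each round. Clients differ in speed and in data, so it is natural to draw them from a non-uniform distribution $\mathbf q$. Choosing $\mathbf q$ requires knowing how it affects the error after $R$ rounds of $E$ local steps.

Luo et al. [1, Theorem 1] studied this for federated averaging (FedAvg) with inverse-probability weights. Their local losses have weights $p_i$, are $L$-smooth and $\mu$-strongly convex, and have stochastic gradients of second moment at most $G_i^2$. Their bound is

$$
\mathbb E F(w^R)-F^*\le \frac1R\Big(\frac{8LE}{\mu^2K}\sum_i\frac{p_i^2G_i^2}{q_i}+\beta\Big),\qquad\text{where } \beta\ge \frac{16LE}{\mu^2}\sum_i p_iG_i^2. \tag{1}
$$

Since (1) is an upper bound for one algorithm, it does not show which costs of sampling are unavoidable.

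**Key Question:** *For a given $\mathbf q$, what is the smallest error that any algorithm can guarantee with the same rounds and local steps?*

There are three obstacles. (1) Clients return on very different time scales, and some never appear. (2) A few local steps solve a local problem only inexactly, and acceleration amplifies this error. (3) At a given horizon, smoothness may help for some clients and not for others.

Write $a_i=p_iG_i$ and $A=\sum_i a_i$. Let $\sigma_i^2$ be the gradient variance of client $i$, and $n_i$ the expected number of rounds in which it participates. Define

$$
\phi(x)=\frac{1}{x\min\{E,\max\{1,x\}\}}.
$$

Our contributions are as follows.

- *Convergence Bound:* Theorem 1 covers all smoothness constants and all $\mathbf q$. Without smoothness, it gives an error of order
$$
\frac1\mu\Big[A^2\phi(R)+\min_{\mathcal D}\Big\{\Big(\sum_{i\in\mathcal D}a_i\Big)^2+\sum_{i\notin\mathcal D}a_i^2\phi(n_i)\Big\}\Big], \tag{2}
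$$
where $\mathcal D$ ranges over sets of clients. With smoothness, it also gives an error of order
$$
\frac1\mu\Big[\sum_i\frac{p_i^2\sigma_i^2}{En_i}+A^2\,2^{-R/(200T_0)}\Big], \tag{3}
$$
where the time scale $T_0$, defined in (5), grows as the square root of the condition number.

- *Lower Bounds:* Theorem 2 and Corollary 1 show that (2) and (3) are the minimax rates in their respective ranges, with no logarithmic loss. They also bound the gap between these ranges.

- *Optimal Sampling:* Theorem 3 gives the optimal wall-clock time for non-smooth losses up to a constant, using the true waiting time for the slowest sampled client.

## II. Related Work

One line of work analyzes FedAvg under non-uniform sampling. The journal version [2] of [1] keeps the form (1). The analyses in [3], [4] weaken the bounded-gradient assumption, but retain a heterogeneity term of order $1/R$ that local steps do not reduce.

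A second line uses control variates [5] for smooth losses, with $\kappa=L/\mu$. Under uniform sampling, SCAFFOLD [6] needs $\tilde O(\sigma^2/(\mu KE\epsilon)+\kappa+N/K)$ rounds. SAGA-type methods allow non-uniform sampling and noise [7], [8], while the accelerated SVRG-type methods in [8], [9] use periodic passes over all clients. The closest result to (3) is 5GCS-AB [10], which allows general sampling but uses exact gradients and sufficiently accurate local solves. Its time scale under uniform sampling is $N/K+\sqrt{N\kappa/K}$. Ours is $N/K+\sqrt\kappa+\sqrt{N\kappa}/K$, as for minibatch Katyusha [9], with noisy gradients, any $E\ge1$ and no full passes.

A third line treats non-smooth losses. Communication sliding [11] needs $O(\epsilon^{-1/2})$ rounds and $O(\epsilon^{-1})$ subgradients under full participation. Lan and Zhou [12] extend it to one uniformly chosen primal update per iteration, which is the closest result to (2). FedMLS [13] treats convex losses and leaves partial participation as future work. The method of [14] allows arbitrary sampling but needs exact proximal maps. AdaFed [15] allows non-uniform participation, with rate $\tilde O(R^{-1/2})$ for Lipschitz convex losses and exact gradients.

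Our proofs use several known ideas:

- optimistic online updates [16] and their use for acceleration [17];
- a local solver that returns both an average and a last point [11];
- displaced query points, in the spirit of the negative momentum of [9];
- chain functions [18]–[20] and oracles that reveal a chain only occasionally [21], [22];
- the trade-off between ignoring and reweighting rare items, from off-policy evaluation [23].

The main new ingredient is a client-specific averaging window. It lets inexact proximal steps and accelerated gradient steps work together under arbitrary sampling without logarithmic loss.

Section III sets up the model. Sections IV and V prove the upper and lower bounds, Section VI optimizes the sampling, and Section VII concludes.

## III. Preliminaries and System Model

### A. Federated Learning

Let $W\subseteq\mathbb R^d$ be closed and convex, with projection $\Pi$. We place the initial model at $0\in W$. For weights $p_i>0$ with sum one, the problem is

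$$
\min_{w\in W}F(w)=\sum_{i=1}^Np_iF_i(w),\qquad F_i(w)=f_i(w)+\frac\mu2\|w\|^2 .
$$

Its minimizer is $w^*$, and $F^*=F(w^*)$. We write $h_i=p_if_i$.

### B. System Model

*1) Sampling:* As in [1], each round makes $K$ independent draws from $\mathbf q$, where all $q_i>0$. Let $I_i^r$ indicate that client $i$ is drawn at least once in round $r$. Put

$$
\pi_i=\mathbb EI_i^r=1-(1-q_i)^K,\qquad n_i=R\pi_i .
$$

Since $1-Kq\le(1-q)^K\le(1+Kq)^{-1}$, we have

$$
\pi_i\le Kq_i,\qquad 1/\pi_i\le1+1/(Kq_i). \tag{4}
$$

*2) Computation:* A sampled client makes $E$ stochastic gradient queries in that round.

*3) Time:* Client $i$ needs time $t_i$ per round, with $0<t_1\le\dots\le t_N$. A round lasts as long as its slowest sampled client.

### C. Problem Formulation

An *algorithm* may be randomized and knows all parameters. A client's query may depend on all information from earlier rounds and on that client's own answers in the current round.

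The *minimax error* $\epsilon^*(R)$ is the infimum over $R$-round algorithms of the worst-case value of $\mathbb EF(w^R)-F^*$. The worst case is over all dimensions and all instances with $W=\mathbb R^d$ that satisfy the assumptions below. We seek $\epsilon^*(R)$ for each $\mathbf q$. The symbol $\asymp$ denotes equality up to absolute constants.

## IV. Convergence Bound for Arbitrary Sampling

### A. Model Assumptions

**Assumption 1.** *$\nabla f_i$ is $L_i$-Lipschitz, where $L_i\in(0,\infty]$. The value $L_i=\infty$ imposes nothing, not even differentiability.*

**Assumption 2.** *$f_i$ is convex on $\mathbb R^d$. Equivalently, $F_i$ is $\mu$-strongly convex.*

**Assumption 3.** *Each query uses fresh randomness and returns an unbiased estimate of a subgradient of $f_i$, with variance at most $\sigma_i^2$.*

**Assumption 4.** *On $W$, this estimate has second moment at most $G_i^2$, where $G_i>0$.*

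In [1], the second-moment bound is imposed on $F_i$. By strong convexity it can hold only on a bounded set, so we read it on a convex set $W$ containing the initial model and the optimum. It then gives $\mu\|w\|\le2G_i$ on $W$, so Assumption 4 holds with $3G_i$. Our upper bounds therefore apply in the setting of [1], with an extra factor of 9. Our version also allows $W=\mathbb R^d$, as for regularized logistic or hinge losses.

We write

$$
a_i=p_iG_i,\qquad b_i=p_i\sigma_i,\qquad \kappa_i=p_iL_i/\mu,\qquad A_{\mathcal S}=\sum_{i\in\mathcal S}a_i,\qquad \Theta_r=\tfrac12r(r+1).
$$

The function $h_i$ is $a_i$-Lipschitz on $W$. From now on, oracle answers are multiplied by $p_i$, so that they estimate subgradients of $h_i$.

### B. Aggregation with Arbitrary Sampling Probabilities

Partition the clients into *gradient* clients $\mathcal G$, which must have $L_i<\infty$, *proximal* clients $\mathcal P$, and *dropped* clients $\mathcal D$, which are ignored. Declare each client in $\mathcal G\cup\mathcal P$ *tracked* or *untracked*. The server keeps a control variate $y_i$ for each tracked client.

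With $v_i=\max\{A_{\mathcal P}/a_i,\,1/\pi_i\}$, the parameters are as follows.

| Role | $\gamma_i$ | $\ell_i$ | $\rho_i$ |
|---|---|---|---|
| gradient, tracked | $1/4$ | $0$ | $64/(\mu\pi_i^2)$ |
| gradient, untracked | $0$ | $0$ | $0$ |
| proximal, tracked | $1/4$ | $\max\{\pi_i,1/(\pi_iv_i)\}$ | $12v_i/\mu$ |
| proximal, untracked | $0$ | $0$ | $12v_i/\mu$ |

Note that $\ell_i\le1$. Set $T_0=0$ if $\mathcal G=\emptyset$, and otherwise

$$
T_0^2=\max\Big\{1,\ \sum_{i\in\mathcal G}\kappa_i,\ \max_{i\in\mathcal G\text{ tracked}}\frac{1+\kappa_i}{\pi_i^2}\Big\}. \tag{5}
$$

Put $M_0=72T_0^2$.

**Algorithm 1 (one stage of length $T$).** The inputs are $w^{\rm in}\in W$ and a vector $y_i^{\rm in}$ for each tracked gradient client. Set $y_i^0=y_i^{\rm in}$ for these clients and $y_i^0=0$ for all others. Set $c_i^0=w^{\rm in}$. Set $M_i^0=M_0$ on $\mathcal G$ and $M_i^0=0$ on $\mathcal P$. For $r=0,\dots,T$, do the following.

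1. *Server step.* If $r\ge1$, compute
$$
z^r=\Pi\Big(-\frac{\sum_{s<r}s\,g^s+r\,\hat g^r}{\mu\Theta_r}\Big),
$$
$$
M_i^r=(1-\ell_i)M_i^{r-1}+r,\qquad M_i^rc_i^r=(1-\ell_i)M_i^{r-1}c_i^{r-1}+rz^r .
$$

2. *Gradient clients.* A sampled $i\in\mathcal G$ averages $E$ answers at
$$
u_i^r=c_i^r-\rho_i(y_i^r-y_i^0)/M_i^r .
$$
Let $d_i^r=\bar d_i^r$ be this average minus $y_i^r$.

3. *Proximal clients.* For $r=0$, set $d_i^0=\bar d_i^0=0$. For $r\ge1$, write $\lambda=\rho_i/M_i^r$, $c=c_i^r$ and $y=y_i^r$. A sampled $i\in\mathcal P$ obtains an answer $\xi_k$ at each of the points
$$
u_k=\Pi\Big(c+\lambda y-\frac{\lambda}{\Theta_k}\sum_{j<k}j\xi_j\Big),\qquad k=1,\dots,E .
$$
It returns
$$
\bar u_i^r=\frac1{\Theta_E}\sum_kku_k,\qquad u^+=\Pi\Big(c+\lambda y-\frac\lambda{\Theta_E}\sum_{j\le E}j\xi_j\Big).
$$
Let $\bar d_i^r=(c-\bar u_i^r)/\lambda$ and $d_i^r=(c-u^+)/\lambda$.

4. *Aggregation.* With unmarked sums over $\mathcal G\cup\mathcal P$, set
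$$
g^r=\sum_i\Big(y_i^r+\frac{I_i^r}{\pi_i}d_i^r\Big),\qquad y_i^{r+1}=y_i^r+\gamma_iI_i^r\bar d_i^r,
$$
$$
\hat g^{r+1}=\sum_{i\in\mathcal G}y_i^r+\sum_{i\in\mathcal P}y_i^{r+1}+\sum_i\frac{I_i^r}{\pi_i}(1-\ell_i)\bar d_i^r .
$$

With $M=M_0+\Theta_T$ and $\bar z=\sum_rrz^r/\Theta_T$, the outputs are

$$
w^{\rm out}=\frac{M_0w^{\rm in}+\Theta_T\bar z}{M},\qquad y_i^{\rm out}=\frac1{\Theta_T}\sum_{r=1}^Tr\,y_i^r .
$$

**Schedule.** Start from $w=0$ and $y_i=0$. If $\mathcal G=\emptyset$, run one stage with $T=R$, omitting the empty round $0$. Otherwise run $J=\lfloor R/(184T_0)\rfloor$ stages with $T=\lceil90T_0\rceil$, followed by one stage that uses all remaining rounds. Each stage starts from the previous outputs, and $w^R$ is the last output.

Clients keep no state between rounds and return at most two vectors.

**Lemma 1 (Sampling Variance).** *For fixed vectors $x_i$, the sum $Z=\sum_iI_i^rx_i/\pi_i$ has mean $\sum_ix_i$, and $\mathbb E\|Z-\mathbb EZ\|^2\le\sum_i\|x_i\|^2/\pi_i$.*

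*Proof.* The mean is immediate. Let $Z_k$ be the same sum with the $k$-th draw deleted. The Efron–Stein inequality bounds the variance by

$$
\sum_k\mathbb E\|Z-Z_k\|^2=\sum_iKq_i(1-q_i)^{K-1}\|x_i\|^2/\pi_i^2 .
$$

The factor $Kq_i(1-q_i)^{K-1}$ is the probability that $i$ is drawn exactly once, so it is at most $\pi_i$. ∎

The next lemma is a standard bound for optimistic updates. We use it at both the server and the clients.

**Lemma 2 (Optimistic Averaging).** *Let $\psi$ be continuous and $m$-strongly convex on $W$. Let $u_k$ minimize $\Theta_k\psi(u)+\langle\sum_{j<k}j\xi_j+k\hat\xi_k,u\rangle$ over $W$. Let $u^+$ minimize $\Theta_T\psi(u)+\langle\sum_{j\le T}j\xi_j,u\rangle$ over $W$. Then, for all $x\in W$,*

$$
\sum_{k=1}^Tk\big(\psi(u_k)-\psi(x)+\langle\xi_k,u_k-x\rangle\big)+\frac{m\Theta_T}2\|x-u^+\|^2\le\frac1m\sum_{k=1}^T\|\xi_k-\hat\xi_k\|^2 .
$$

*Proof.* Let $J_k(u)=\Theta_k\psi(u)+\langle\sum_{j\le k}j\xi_j,u\rangle$. Optimality of $u_k$ and $k^2\le2\Theta_k$ give, for $u\in W$,

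$$
J_k(u)\ge J_k(u_k)+k\langle\xi_k-\hat\xi_k,u-u_k\rangle+\tfrac{m\Theta_k}2\|u-u_k\|^2\ge J_k(u_k)-\tfrac1m\|\xi_k-\hat\xi_k\|^2 .
$$

Also $J_k(u_k)\ge\min J_{k-1}+k(\psi(u_k)+\langle\xi_k,u_k\rangle)$. Sum over $k$, and use $\min J_T\le J_T(x)-\frac{m\Theta_T}2\|x-u^+\|^2$. ∎

### C. Analysis of One Stage

In this subsection $\mathcal D=\emptyset$, and expectations are conditional on the inputs of the stage. For the analysis, let every client compute in every round, and draw the sample afterwards. This does not change the law of the algorithm. It defines $d_i^r$ and $\bar d_i^r$ for all $i$, independently of the round-$r$ sample.

Subscripts $\mathcal P$ and $\mathcal G$ denote the corresponding parts of $g^r$ and $\hat g^r$. Unmarked sums over $r$ run from $1$ to $T$.

**Lemma 3 (Proximal Clients).** *We have*

$$
\mathbb E\Big[\Theta_T\sum_{i\in\mathcal P}\big(h_i(\bar z)-h_i(w^*)\big)+\frac2\mu\sum_r\|g^r_{\mathcal P}-\hat g^r_{\mathcal P}\|^2\Big]\le\mathbb E\sum_rr\langle g^r_{\mathcal P},z^r-w^*\rangle+\sum_{i\in\mathcal P}\Gamma_i(T),
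$$

*where*

$$
\Gamma_i(T)=\frac{2T\rho_ia_i^2}E+\begin{cases}7\rho_ia_i^2\ell_i/\pi_i&\text{if $i$ is tracked},\\ \rho_ia_i^2/2+6Ta_i^2/(\mu\pi_i)&\text{otherwise.}\end{cases}
$$

*Proof.* In Steps 1–3 we fix a client and omit its index.

*Step 1: one round.* Apply Lemma 2 to the local steps, with $\hat\xi_k=0$ and $\psi(u)=\langle y,c-u\rangle+\|c-u\|^2/(2\lambda)$. Expanding the squares gives

$$
\psi(x)-\|x-u^+\|^2/(2\lambda)=\langle y+d,c-x\rangle-\lambda\|d\|^2/2 .
$$

Let $x\in W$ be determined before the round. By unbiasedness and convexity,

$$
\mathbb E\Big[h(\bar u)+\lambda\langle y,\bar d\rangle+\frac\lambda2\|\bar d\|^2\Big]\le\mathbb E\Big[h(x)+\langle y+d,c-x\rangle-\frac\lambda2\|d\|^2\Big]+\frac{2\lambda a^2}E. \tag{6}
$$

Choose $x=((1-\ell)M^{r-1}\bar u^{r-1}+rw^*)/M^r$, which is $w^*$ when $r=1$. Then

$$
M^r(c^r-x)=(1-\ell)\rho\bar d^{r-1}+r(z^r-w^*).
$$

Define $P^0=0$ and

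$$
P^r=M^rh(\bar u^r)+\rho\langle y^r,\bar d^r\rangle+\tfrac\rho2\|\bar d^r\|^2,
$$

$$
\begin{aligned}
Q^r&=(1-\ell)\|d^r-\bar d^{r-1}\|^2+\ell\|d^r\|^2\\
&=\|d^r-(1-\ell)\bar d^{r-1}\|^2+\ell(1-\ell)\|\bar d^{r-1}\|^2.
\end{aligned}\tag{7}
$$

Multiply (6) by $M^r$. Use convexity of $h$ at $x$, together with $\mathbb E\langle y^r-y^{r-1},\bar d^{r-1}\rangle=\gamma\pi\mathbb E\|\bar d^{r-1}\|^2$. This gives

$$
\begin{aligned}
\mathbb EP^r\le\mathbb E\Big[&(1-\ell)P^{r-1}+\rho\gamma\pi\|\bar d^{r-1}\|^2-\tfrac\rho2Q^r\\
&+rh(w^*)+r\langle y^r+d^r,z^r-w^*\rangle\Big]+\frac{2\rho a^2}E.
\end{aligned}\tag{8}
$$

*Step 2: summation.* Let $\omega_r=\ell$ for $r<T$, and $\omega_T=1$. Summing the recursions for $M^r$ and $c^r$ gives $\sum\omega_rM^r=\Theta_T$ and $\sum\omega_rM^rc^r=\Theta_T\bar z$. Since $M^r(c^r-\bar u^r)=\rho\bar d^r$, convexity and the Lipschitz bound give

$$
\sum_r\omega_rM^rh(\bar u^r)\ge\Theta_Th(\bar z)-a\rho\Big\|\sum_r\omega_r\bar d^r\Big\| .
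$$

Let $S=\sum_{r<T}\mathbb E\|\bar d^r\|^2$. Summing (8) yields

$$
\mathbb E\Big[\Theta_T(h(\bar z)-h(w^*))+\frac\rho2\sum_rQ^r\Big]+\rho\,\Xi\le\mathbb E\sum_rr\langle y^r+d^r,z^r-w^*\rangle+\frac{2T\rho a^2}E, \tag{9}
$$

where

$$
\Xi=\mathbb E\Big[\sum_r\omega_r\big(\langle y^r,\bar d^r\rangle+\tfrac12\|\bar d^r\|^2\big)-a\Big\|\sum_r\omega_r\bar d^r\Big\|\Big]-\gamma\pi S .
$$

*Step 3: a lower bound on $\Xi$.* For an untracked client, $\Xi=\mathbb E[\frac12\|\bar d^T\|^2-a\|\bar d^T\|]\ge-a^2/2$.

For a tracked client, put $k=\ell/\pi\ge1$, $Y^2=\mathbb E\|y^T\|^2$ and $D^2=\mathbb E\|\bar d^T\|^2$. Telescoping $\mathbb E\|y^r\|^2$ from $y^1=0$ gives

$$
\ell\sum_{r<T}\mathbb E\langle y^r,\bar d^r\rangle=2kY^2-\ell S/8 .
$$

Moreover,

$$
\ell\sum_{r<T}\bar d^r=4ky^T-\ell\sum_{r<T}(I^r/\pi-1)\bar d^r .
$$

The last term is a sum of martingale differences, with second moment at most $k\ell S$. Using $\gamma\pi\le\ell/4$ and then $YD\le kY^2+D^2/4$, we get

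$$
\begin{aligned}
\Xi&\ge2kY^2+\frac{\ell S}8-YD+\frac{D^2}2-a\big(D+4kY+\sqrt{k\ell S}\big)\\
&\ge(kY^2-4kaY)+\Big(\frac{D^2}4-aD\Big)+\Big(\frac{\ell S}8-a\sqrt{k\ell S}\Big)\\
&\ge-4ka^2-a^2-2ka^2\ \ge\ -7ka^2 .
\end{aligned}
$$

*Step 4: the prediction error.* Write

$$
g^r_{\mathcal P}-\hat g^r_{\mathcal P}=\sum_{i\in\mathcal P}\big(d_i^r-(1-\ell_i)\bar d_i^{r-1}\big)-\sum_{i\in\mathcal P}\Big(\frac{I_i^{r-1}}{\pi_i}-1\Big)(1-\ell_i)\bar d_i^{r-1}+\sum_{i\in\mathcal P}\Big(\frac{I_i^r}{\pi_i}-1\Big)d_i^r .
$$

The third sum has mean zero given the first two. By Cauchy–Schwarz and Lemma 1, the second moment is at most

$$
\sum_{i\in\mathcal P}\mathbb E\Big[\frac{2A_{\mathcal P}}{a_i}\|d_i^r-(1-\ell_i)\bar d_i^{r-1}\|^2+\frac{2(1-\ell_i)^2}{\pi_i}\|\bar d_i^{r-1}\|^2+\frac1{\pi_i}\|d_i^r\|^2\Big].
$$

For a tracked client, $1/\pi_i\le v_i\ell_i$. The two forms in (7) then bound its term by $3v_i\mathbb EQ_i^r$.

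For an untracked client, $y_i^r=0$ and $c_i^r\in W$. Since $\Pi$ is non-expansive, both $d_i^r$ and $\bar d_i^r$ have second moment at most $a_i^2$. Its term is therefore at most $2v_i\mathbb EQ_i^r+3a_i^2/\pi_i$.

Finally, $(2/\mu)\cdot3v_i=\rho_i/2$. Summing (9) over $\mathcal P$ and using $\mathbb EI_i^r=\pi_i$ proves the lemma. ∎

For $i\in\mathcal G$, let $y_i^*=\nabla h_i(w^*)$ and

$$
D_i(w)=h_i(w)-h_i(w^*)-\langle y_i^*,w-w^*\rangle\ge0 .
$$

Let $Y^{\rm in}=\sum_{i\in\mathcal G}\rho_i\|y_i^0-y_i^*\|^2$ and $Y^{\rm out}=\sum_{i\in\mathcal G}\rho_i\|y_i^{\rm out}-y_i^*\|^2$.

**Lemma 4 (Gradient Clients).** *If $T\ge90T_0$, then*

$$
\begin{aligned}
&\mathbb E\Big[\frac M2\sum_{i\in\mathcal G}D_i(w^{\rm out})+2Y^{\rm out}+\frac2\mu\sum_r\|g^r_{\mathcal G}-\hat g^r_{\mathcal G}\|^2\Big]\\
&\qquad\le\mathbb E\sum_rr\Big\langle g^r_{\mathcal G}-\sum_{i\in\mathcal G}y_i^*,z^r-w^*\Big\rangle+Y^{\rm in}+\sum_{i\in\mathcal G}\big(M_0D_i(w^{\rm in})+\Gamma_i(T)\big),
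\end{aligned}
$$

*where $\Gamma_i(T)=14Tb_i^2/(\mu E\pi_i)$ if $i$ is tracked, and $\Gamma_i(T)=6Ta_i^2/(\mu\pi_i)$ otherwise.*

*Proof.* Fix $i\in\mathcal G$ and omit the index, except in $\kappa_i$.

*Step 1: one round.* Put $\theta_r=r$ for $r\le T$. Add a fictitious step with $\theta_{T+1}=0$, $M^{T+1}=M$ and $u^{T+1}=w^{\rm out}-\rho(y^{T+1}-y^0)/M$. Write

$$
\nabla^r=\nabla D(u^r),\qquad\tilde y^r=y^r-y^*,\qquad e^r=\nabla^r-\tilde y^r,\qquad\Delta^r=y^r-y^{r-1}.
$$

Thus $e^r$ is the mean of $d^r$ given the past. For $1\le r\le T+1$,

$$
M^ru^r=M^{r-1}u^{r-1}+\theta_rz^r-\rho\Delta^r .
$$

Convexity and smoothness give

$$
D(u)\le D(x)+\langle\nabla D(u),u-x\rangle-\frac{\|\nabla D(u)-\nabla D(x)\|^2}{2\mu\kappa_i}.
$$

Apply this at $u=u^r$, with weight $M^{r-1}$ on $x=u^{r-1}$ and weight $\theta_r$ on $x=w^*$:

$$
M^rD(u^r)\le M^{r-1}D(u^{r-1})+\langle\nabla^r,\theta_r(z^r-w^*)-\rho\Delta^r\rangle-\frac{M_0\|\nabla^r-\nabla^{r-1}\|^2+\theta_r\|\nabla^r\|^2}{2\mu\kappa_i}. \tag{10}
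$$

Splitting $\nabla^r=(\nabla^r-\nabla^{r-1})+e^{r-1}+\tilde y^{r-1}$ gives

$$
-\langle\nabla^r,\Delta^r\rangle\le\tfrac12\|\nabla^r-\nabla^{r-1}\|^2+\|\Delta^r\|^2-\langle e^{r-1},\Delta^r\rangle+\tfrac12\big(\|\tilde y^{r-1}\|^2-\|\tilde y^r\|^2\big). \tag{11}
$$

For a tracked client, $\Delta^r=I^{r-1}d^{r-1}/4$ and $\rho=64/(\mu\pi^2)$. Hence

$$
\rho\,\mathbb E\big[\|\Delta^r\|^2-\langle e^{r-1},\Delta^r\rangle\big]\le\frac{4b^2/E-12\,\mathbb E\|e^{r-1}\|^2}{\mu\pi}. \tag{12}
$$

We have $\rho\mu\kappa_i\le64T_0^2$. After (11) is inserted into (10), the coefficient of $\|\nabla^r-\nabla^{r-1}\|^2$ is therefore at most $-4T_0^2/(\mu\kappa_i)$.

*Step 2: the prediction error.* Here $\hat g^r_{\mathcal G}=g^{r-1}_{\mathcal G}$. Let $\zeta^r$ be $g^r_{\mathcal G}$ minus its mean given the past. Lemma 1 and independence of the oracle noise give $\mathbb E\|\zeta^r\|^2\le\sum_{i\in\mathcal G}\mathbb E\|d_i^r\|^2/\pi_i$. Since

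$$
g^r_{\mathcal G}-\hat g^r_{\mathcal G}=\sum_{i\in\mathcal G}(\nabla_i^r-\nabla_i^{r-1})-\zeta^{r-1}+\zeta^r
$$

and $\sum_{i\in\mathcal G}\kappa_i\le T_0^2$, we obtain

$$
\frac2\mu\mathbb E\|g^r_{\mathcal G}-\hat g^r_{\mathcal G}\|^2\le\sum_{i\in\mathcal G}\mathbb E\Big[\frac{4T_0^2}{\mu\kappa_i}\|\nabla_i^r-\nabla_i^{r-1}\|^2+\frac{4\|d_i^{r-1}\|^2+2\|d_i^r\|^2}{\mu\pi_i}\Big]. \tag{13}
$$

*Step 3: summation.* Sum (10) over $r\le T+1$, and add the client's part of (13) for $r\le T$. The terms in $\|\nabla^r-\nabla^{r-1}\|^2$ are absorbed.

For an untracked client, $u^r=c^r\in W$, so $\mathbb E\|d^r\|^2\le a^2$. Also $u^{T+1}=w^{\rm out}$. This gives its part of the claim.

For a tracked client, use (12) and $\mathbb E\|d^r\|^2\le\mathbb E\|e^r\|^2+b^2/E$. Besides its part of (13), the left side retains

$$
\mathbb E\Big[MD(u^{T+1})+\frac\rho2\|\tilde y^{T+1}\|^2+\frac6{\mu\pi}\sum_r\|e^r\|^2+\frac1{2\mu\kappa_i}\sum_rr\|\nabla^r\|^2\Big]. \tag{14}
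$$

The right side is at most

$$
M_0D(w^{\rm in})+\frac\rho2\|\tilde y^0\|^2+\mathbb E\sum_rr\langle\nabla^r,z^r-w^*\rangle+\Gamma(T),
$$

because $4(T+1)+6T\le14T$.

It remains to bound (14) from below. Smoothness and $\|\nabla D\|^2\le2\mu\kappa_iD$ give $D(u+x)\le2D(u)+\mu\kappa_i\|x\|^2$. As $\rho\mu\kappa_i\le M/2$,

$$
\tfrac M2D(w^{\rm out})\le MD(u^{T+1})+\tfrac\rho2\big(\|\tilde y^{T+1}\|^2+\|\tilde y^0\|^2\big).
$$

Jensen's inequality also gives

$$
2\rho\|y^{\rm out}-y^*\|^2\le\frac{4\rho}{\Theta_T}\sum_rr\big(\|e^r\|^2+\|\nabla^r\|^2\big).
$$

This is at most the last two terms inside (14), since $\pi T\ge90$ and $\Theta_T\ge8\rho\mu\kappa_i$. Summing over $\mathcal G$ and using unbiasedness of $g^r_{\mathcal G}$ finishes the proof. ∎

### D. Main Convergence Result

**Theorem 1 (Convergence Upper Bound).** *Let Assumptions 1–4 hold. For every $\mathbf q$, every choice of roles, and every $R\ge\max\{1,200T_0\}$,*

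$$
\mu\big(\mathbb EF(w^R)-F^*\big)\le A^2\,2^{-R/(200T_0)}+A_{\mathcal D}^2+10^4\Big(A_{\mathcal P}^2\,\phi(R)+\sum_{i\notin\mathcal D}C_i\Big), \tag{15}
$$

*where the first term is zero if $\mathcal G=\emptyset$, and*

$$
C_i=\begin{cases}b_i^2/(En_i)&\text{for a tracked gradient client},\\ a_i^2/(En_i)+a_i^2/n_i^2&\text{for a tracked proximal client},\\ a_i^2/n_i&\text{for an untracked client}.\end{cases}
$$

*Proof.* First suppose that $\mathcal D=\emptyset$. Lemma 2 with $\psi=\frac\mu2\|\cdot\|^2$ gives

$$
\Theta_T(\psi(\bar z)-\psi(w^*))+\sum_rr\langle g^r,z^r-w^*\rangle\le\frac2\mu\sum_r\big(\|g^r_{\mathcal P}-\hat g^r_{\mathcal P}\|^2+\|g^r_{\mathcal G}-\hat g^r_{\mathcal G}\|^2\big). \tag{16}
$$

Let $H=F-F^*-\sum_{i\in\mathcal G}D_i$. This function is convex, vanishes at $w^*$, and has the same directional derivatives there as $F$. Hence $H\ge0$ on $W$.

Add (16) to Lemmas 3 and 4, and use $MH(w^{\rm out})\le M_0H(w^{\rm in})+\Theta_TH(\bar z)$. With $\Gamma=\sum_i\Gamma_i(R)$, every stage satisfies

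$$
\mathbb E\Big[\frac M2\big(F(w^{\rm out})-F^*\big)+2Y^{\rm out}\Big]\le\Psi^{\rm in}+\Gamma, \tag{17}
$$

where $\Psi^{\rm in}=M_0(F(w^{\rm in})-F^*)+Y^{\rm in}$. Define $\Psi^{\rm out}$ likewise.

Let $B$ denote the last parenthesis in (15). For proximal clients,

$$
v_ia_i^2\le A_{\mathcal P}a_i+a_i^2/\pi_i,\qquad v_i\ell_ia_i^2/\pi_i\le A_{\mathcal P}a_i+a_i^2/\pi_i^2 .
$$

Substituting into the definitions of $\Gamma_i$ gives $\mu\Gamma\le108R^2B$. If $\mathcal G=\emptyset$, then $M\ge R^2/2$, and (17) bounds the error by $432B/\mu$.

Now let $\mathcal G\ne\emptyset$. Each short stage uses at most $92T_0$ rounds and has $M\ge4M_0$. By (17), it satisfies $\mathbb E\Psi^{\rm out}\le(\Psi^{\rm in}+\Gamma)/2$. Initially $\Psi\le100T_0^2A^2/\mu$, because $F(0)-F^*\le A^2/(2\mu)$ and $\|y_i^*\|\le a_i$. The last stage has $T\ge R/2-1\ge0.495R\ge90T_0$. Applying (17) to it bounds the error by

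$$
\frac4{T^2}\Big(2^{-J}\frac{100T_0^2A^2}\mu+2\Gamma\Big)\le\frac1\mu\Big(\frac{A^2}2\,2^{-R/(200T_0)}+3600B\Big).
$$

Finally, let $\mathcal D$ be arbitrary. The bounds above apply to $F^\circ=F-\sum_{i\in\mathcal D}h_i$, whose minimizer we call $w^\circ$. For $w\in W$, strong convexity and Young's inequality give

$$
\begin{aligned}
F(w)-F^*&\le F^\circ(w)-F^\circ(w^\circ)-\tfrac\mu2\|w^*-w^\circ\|^2+A_{\mathcal D}\big(\|w-w^\circ\|+\|w^\circ-w^*\|\big)\\
&\le2\big(F^\circ(w)-F^\circ(w^\circ)\big)+A_{\mathcal D}^2/\mu .
\end{aligned}
$$

This proves (15). ∎

Taking $\mathcal G=\emptyset$ and tracking the clients with $n_i>1$ gives (2). Making all clients tracked gradient clients gives (3).

**Remark:** By (4) and $\sum a_i^2\le A^2\le\sum p_iG_i^2$, the right side of (1) is at least

$$
\frac{8LE}\mu\cdot\frac1\mu\Big(\frac{A^2}R+\sum_i\frac{a_i^2}{n_i}\Big).
$$

Thus (2) improves on (1) by a factor of order at least $EL/\mu$ for every $R$ and $\mathbf q$. The factor is of order at least $E^2L/\mu$ once all $n_i\ge E$.

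**Remark:** The algorithm of [1] cannot attain (15). Take $N$ even, $p_i=q_i=1/N$, exact gradients, and $f_i(w)=-\theta_iw$ on $\mathbb R$. Let $\theta_i=G$ for half of the clients and $\theta_i=0$ for the rest. For any deterministic step sizes, FedAvg outputs $\mu w^R=\sum_r\alpha_r\bar\theta^r$, where the $\alpha_r$ are fixed and $\bar\theta^r$ is the mean of the $K$ draws in round $r$. For every $E$, its error is

$$
\frac{G^2}{8\mu}\Big[\Big(\sum_r\alpha_r-1\Big)^2+\frac1K\sum_r\alpha_r^2\Big]\ge\frac{G^2}{8\mu(KR+1)},
$$

whereas (3) decays exponentially.

## V. Lower Bounds for Arbitrary Sampling

In this section, $W=\mathbb R^d$ and $\sigma_i\le G_i$. We put

$$
\kappa=\frac A\mu\min_i\frac{L_i}{G_i},\qquad\Lambda=40\ln(3K).
$$

Then $\kappa_i\ge\kappa a_i/A$ for all $i$. If the clients have common constants $L$ and $G$, then $\kappa=L/\mu$.

### A. Chains with Hidden Coordinates

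A *block* of length $m$ consists of $m$ groups of $D$ coordinates. One coordinate in each group is chosen uniformly and independently. For a point $w$ in the block, $x_k$ denotes its chosen coordinate in group $k$. We use two kinds of block, each with a strength $s>0$.

- *Sequential block.* Let $\beta=s/(\mu m)$ and $\delta=\nu=\beta/(28m)$. Set
$$
\Phi(w)=\max\{0,\ \max_{k\le m}(\beta-x_k-4k\delta)\}.
$$

- *Alternating block.* Let $\beta=s/(\mu m^{3/2})$, $\delta=\beta/(24m)$, $\nu=\beta/(32\sqrt m)$ and $x_0=\beta$. Let $\Phi_{\rm odd}$ and $\Phi_{\rm even}$ be the sums of
$$
m^{-1/2}(x_{k-1}-x_k-2\delta)_+
$$
over odd and even $k\in\{1,\dots,m\}$, respectively.

Each such function $\Phi$ is convex and 1-Lipschitz, with $\Phi(0)\le\beta$. Its truncation $\Phi^{[j]}$ keeps only the terms with $k\le j$. For any of these functions, define the Moreau envelope

$$
\hat\Phi(w)=\min_u\Big\{\max\{\Phi(u),\,2\|u\|-2\beta\sqrt m\}+\frac{\|u-w\|^2}{2\nu}\Big\}.
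$$

The inner maximum is convex and 2-Lipschitz. Hence $\hat\Phi$ is convex and 2-Lipschitz, has a $1/\nu$-Lipschitz gradient, and lies below that maximum by at most $2\nu$. The minimizer $u$ satisfies $\|u-w\|\le2\nu$ and $\nabla\hat\Phi(w)=(w-u)/\nu$. In particular, the gradient of $s\hat\Phi$ is $32\mu m^2$-Lipschitz.

An instance is a direct sum of independent blocks. In a sequential block, the $h_i$ hold nonnegative shares that add up to $s\hat\Phi$. In an alternating block, one set of clients shares $s\hat\Phi_{\rm odd}$ and a disjoint set shares $s\hat\Phi_{\rm even}$.

Alternating blocks have exact gradients. For a sequential block, let $j(w)$ be the largest $k$ with $|x_k|\ge\delta$, or $0$ if there is none. The estimate of $\nabla\hat\Phi(w)$ is

$$
\nabla\hat\Phi^{[j(w)]}(w)+\frac\xi\vartheta\big(\nabla\hat\Phi(w)-\nabla\hat\Phi^{[j(w)]}(w)\big),\qquad\xi\sim{\rm Bernoulli}(\vartheta). \tag{18}
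$$

It is unbiased and has second moment at most $16/\vartheta$.

Each block has a *counter*, initially $0$. Every sampled client starts a round with a copy $j$ of it. After a query, the client adds one to its copy if $\xi=1$ in the sequential case, or if it holds term $j+1$ in the alternating case. At the end of the round, the counter becomes the largest copy. Counters depend only on the sampling and on the variables $\xi$.

**Lemma 5 (Hidden Coordinates).** *Suppose that such an instance satisfies Assumptions 1–4. Then*

$$
\epsilon^*(R)\ge\sum_{\rm blocks}\Delta\cdot\Pr(\text{final counter}<m),
$$

*where $\Delta=s^2/(4\mu m)$ for a sequential block and $\Delta=s^2/(4\mu m^2)$ for an alternating block.*

*Proof.* *Step 1: the gap.* The objective separates over blocks. Consider the point with all $x_k=\beta$ and all other coordinates zero. The block objective there is at most $\mu m\beta^2/2=2\Delta$.

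Put $B=\beta+2\beta\sqrt m+2\nu$, and suppose that $|x_m|<\delta$ or $\|w\|\ge B$. A sequential block then has value at least $s(\beta-7m\delta)=3\Delta$. An alternating block has value at least $s((\beta-3m\delta)/\sqrt m-4\nu)=3\Delta$. So the block contributes an error of at least $\Delta$.

*Step 2: locality.* If $\|w\|\ge B$, the norm term attains the maximum throughout the $2\nu$-ball around $w$. All the envelopes, truncated or not, then have gradient $2w/\|w\|$.

Next suppose that $|x_k|<\delta$ for all $k>j$. We claim that $\nabla\hat\Phi(w)=\nabla\hat\Phi^{[j+1]}(w)$. Let $u$ be the minimizer defining $\hat\Phi^{[j+1]}(w)$. Since $\Phi\ge\Phi^{[j+1]}$, it suffices to show that the two agree at $u$.

Any coordinate on which $\Phi^{[j+1]}$ does not depend is no larger in absolute value at $u$ than at $w$. Otherwise, resetting it to its value at $w$ would decrease the minimized expression. There are now two cases.

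- In an alternating block, terms of the same parity use disjoint coordinates. Both coordinates of each discarded term are therefore smaller than $\delta$ in absolute value at $u$, and the term vanishes.
- In a sequential block, each discarded term at $u$ is at most $\beta+\delta-4(j+2)\delta$. Term $j+1$ is at least $\beta-3\delta-4(j+1)\delta$, which is the same number.

This proves the claim.

*Step 3: coupling.* Consider a modified run. A client with counter $j$ is answered using $\Phi^{[j+1]}$ in place of $\Phi$, with $j(w)$ computed from $x_1,\dots,x_j$ only. Condition on the sampling, the variables $\xi$, and the algorithm's randomness.

By induction, a query or output made at counter $j$ does not depend on the hidden choices in groups $k>j$ of that block. For each such $k$,

$$
\Pr\big(\|w\|<B,\ |x_k|\ge\delta\big)\le B^2/(D\delta^2).
$$

The number of these events does not depend on $D$, so the probability that any occurs tends to zero as $D\to\infty$. If none occurs, Step 2 shows that the modified and true runs coincide. Step 1 then applies to every block whose final counter is below $m$. The worst-case error is at least the average over the hidden choices, and letting $D\to\infty$ proves the lemma. ∎

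### B. Main Lower Bound

For $k\in(0,\infty]$, define

$$
V(R,k)=\mathbf 1\{R^2\le k\}\,A^2\phi(R)+\min_{\mathcal D}\Big\{A_{\mathcal D}^2+\sum_{i\notin\mathcal D}a_i^2\phi_i\Big\},
$$

where $\phi_i=\phi(n_i)$ if $n_i^2\le\max\{1,ka_i/A\}$, and $\phi_i=1/(En_i)$ otherwise. The rate (2) is $V(R,\infty)/\mu$.

**Theorem 2 (Convergence Lower Bound).** *Let $R\ge2$, and let $\mathbf q$ be arbitrary.*

*(a) We have $\displaystyle\epsilon^*(R)\ge\frac1{8\mu}\sum_{n_i>1}\frac{b_i^2}{En_i}$.*

*(b) If $\sigma_i=G_i$ for all $i$ and $\max_ia_i\le A/2$, then $\displaystyle\epsilon^*(R)\ge\frac{V(R,\kappa/\Lambda^2)}{10^4\mu}$.*

*Proof.* (a) For $n_i>1$, let $\vartheta_i=1/(2En_i)$ and $h_i(w)=-b_i\sqrt{\vartheta_i}\,\theta_iw_i$, with independent uniform signs $\theta_i$. Set the other $h_i$ to zero. The oracle returns $\nabla h_i/\vartheta_i$ with probability $\vartheta_i$, and zero otherwise. Its second moment is $b_i^2$.

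With probability at least $1-En_i\vartheta_i=1/2$, client $i$ receives only zeros. The output is then independent of $\theta_i$, and coordinate $i$ has expected error at least $b_i^2\vartheta_i/(2\mu)$. Summing proves (a).

(b) Put $k=\kappa/\Lambda^2$ and $\mathcal R=\{i:n_i\le1\}$. Let

$$
V_{\mathcal R}=\min_{\mathcal D\subseteq\mathcal R}\Big\{A_{\mathcal D}^2+\sum_{i\in\mathcal R\setminus\mathcal D}\frac{a_i^2}{n_i}\Big\}.
$$

Then

$$
V(R,k)\le\sum_{n_i>1}\frac{a_i^2}{En_i}+V_{\mathcal R}+\sum_{1<n_i^2\le ka_i/A}\frac{a_i^2}{n_i^2}+\mathbf 1\{R^2\le k\}\Big(\frac{A^2}{R^2}+\frac{A^2}{ER}\Big). \tag{19}
$$

Part (a) handles the first term. We give one instance for each of the other four.

*Rare clients.* Choose $\delta_i\in[0,1]$ for $i\in\mathcal R$, with $\sum n_i\delta_i^2\le1/8$. Draw a uniform sign $\varsigma$, and then conditionally independent signs $\theta_i$ with means $\varsigma\delta_i$. In dimension one, let $h_i(w)=-a_i\theta_iw$ on $\mathcal R$, and $h_i=0$ elsewhere. The error is $(\mu w^R-\sum a_i\theta_i)^2/(2\mu)$.

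Let $\mathcal O\subseteq\mathcal R$ be the set of rare clients that are ever sampled. With sums over $\mathcal R$, put

$$
X=\sum_ia_i\delta_i,\qquad X'=\sum_{i\notin\mathcal O}a_i\delta_i,\qquad Z=\prod_{i\in\mathcal O}(1-\delta_i^2).
$$

Fix the sampling, and let $P_\pm$ be the laws of $\theta_{\mathcal O}$ given $\varsigma=\pm1$. By Cauchy–Schwarz,

$$
\mathbb E\,{\rm Var}(\varsigma\mid\theta_{\mathcal O})=\sum\frac{2P_+P_-}{P_++P_-}\ge\Big(\sum\sqrt{P_+P_-}\Big)^2=Z .
$$

By the law of total variance, the mean squared error in estimating $\sum a_i\theta_i$ is at least $\mathbb E[X'^2Z]\ge(\mathbb E[X'Z])^2$.

Now $\Pr(i\notin\mathcal O)\ge(1-1/R)^R\ge1/4$, and $\mathbb E(1-Z)\le\sum n_i\delta_i^2\le1/8$. Hence $\mathbb E[X'Z]\ge X/8$, and $\epsilon^*\ge X^2/(128\mu)$.

If $\sum_{\mathcal R}n_i\le1/8$, take all $\delta_i=1$, so that $X^2\ge V_{\mathcal R}$. Otherwise take $\delta_i=\min\{1,ta_i/n_i\}$, with $t$ chosen so that $\sum n_i\delta_i^2=1/8$. Then $tX\ge1/8$. For $\mathcal D=\{i:\delta_i=1\}$,

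$$
X^2=XA_{\mathcal D}+tX\sum_{i\in\mathcal R\setminus\mathcal D}a_i^2/n_i\ge V_{\mathcal R}/8 .
$$

In both cases $\epsilon^*\ge V_{\mathcal R}/(1024\mu)$.

*Individual communication.* For each $i$ in the third term of (19), use an alternating block with $s=a_i/4$ and $m=2\lfloor2n_i\rfloor+1\le5n_i$. Client $i$ holds the odd part. Each $j\ne i$ holds the fraction $a_j/(A-a_i)\le2a_j/A$ of the even part.

The squared gradient norm of client $j$ is at most $a_j^2/4+a_j^2\sum_ia_i^2/A^2\le a_j^2$. Also $32m^2\le\kappa a_i/A\le\kappa/2$, so every $\nabla h_j$ is $(\mu\kappa a_j/A)$-Lipschitz. The instance is therefore admissible.

The counter of block $i$ is at most twice the number of rounds in which $i$ is sampled. By Markov's inequality, it stays below $m$ with probability at least $1/2$. Lemma 5 gives $\epsilon^*\ge\sum a_i^2/(3200\mu n_i^2)$, summed over these clients.

*Global communication, when $R^2\le k$.* Split the clients into two sets, each of total $a$-weight at least $A/3$. If some $a_i\ge A/3$, that client forms the first set. Otherwise add clients to the first set until its weight reaches $A/3$.

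Use one alternating block with $s=A/6$ and $m=R+1\le3R/2$. Each set shares one parity in proportion to $a_i$. Every fraction is at most $3a_i/A$, and $96m^2\le\kappa$, so the instance is admissible. The counter grows by at most one per round. Hence $\epsilon^*\ge A^2/(324\mu R^2)$.

*Sequential computation, when $R^2\le k$.* Use one sequential block, shared in proportion to $a_i$, with

$$
\vartheta=\min\{1,\ln(3K)/E\},\qquad s=A\sqrt\vartheta/4,\qquad m=\lceil6\vartheta ER\rceil\le7\vartheta ER .
$$

By (18), the answers of client $i$ have second moment at most $a_i^2$. Also $32m^2\le R^2\Lambda^2\le\kappa$, so the instance is admissible.

In one round, the counter grows by the maximum of at most $K$ binomial variables with parameters $(E,\vartheta)$. This maximum has mean at most $3\vartheta E$. That is trivial if $\vartheta=1$. Otherwise Jensen's inequality for the exponential bounds the mean by $\ln K+(\mathrm e-1)\vartheta E$. The final counter is thus below $m$ with probability at least $1/2$, and $\epsilon^*\ge A^2/(896\mu ER)$.

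Since $8+1024+3200+324+896<10^4$, (19) proves (b). ∎

**Corollary 1 (Minimax Rates).** *Let $R\ge2$, and let $\mathbf q$ be arbitrary.*

*(i) Under the conditions of Theorem 2(b), if $R\le\sqrt\kappa/\Lambda$, then $\epsilon^*(R)\asymp V(R,\infty)/\mu$. When all $L_i=\infty$, this holds for every $R$.*

*(ii) Let all $L_i$ be finite, and let $S=\sum_ib_i^2/(En_i)>0$. Evaluate $T_0$ with all clients tracked and in $\mathcal G$. If $R\ge200T_0\log_2(2+A^2/S)$, then $\epsilon^*(R)\asymp S/\mu$.*

*(iii) Under the conditions of Theorem 2(b), suppose that $L_i/G_i$ is the same for all clients. Then, for every $R\ge2\Lambda$,*

$$
\epsilon^*(\lfloor R/\Lambda\rfloor)\ge\frac{V(R,\kappa)}{10^4\mu},\qquad\epsilon^*\big(\lceil300R\log_2(2NER)\rceil\big)=O\Big(\frac{\chi\,V(R,\kappa)}\mu\Big).
$$

*Here $\chi=1$ if $R^2\le\kappa$. Otherwise $\chi=1+\min\{\sum_{i\in\mathcal I}\pi_i,\ E,\ R/E\}$, with $\mathcal I=\{i:1<n_i^2\le\kappa_i\}$.*

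*Proof.* (i) The upper bound is (2). For $k=\kappa/\Lambda^2\ge R^2$,

$$
V(R,\infty)\le V(R,k)+\sum_{n_i^2>ka_i/A}\frac{a_i^2}{n_i^2}\le V(R,k)+\frac{A^2}k\le2V(R,k).
$$

Now apply Theorem 2(b).

(ii) All $n_i$ exceed one, and the exponential term in (15) is at most $S$. Apply Theorems 1 and 2(a).

(iii) Write $V=V(R,\kappa)$. A termwise comparison gives $V(\lfloor R/\Lambda\rfloor,\kappa/\Lambda^2)\ge V$, which proves the lower bound. If $R^2\le\kappa$, the upper bound follows from (2) and the calculation in (i), with $k=\kappa$.

Suppose that $R^2>\kappa$. Take $\mathcal D$ optimal in $V$, let $\mathcal P=\mathcal I\setminus\mathcal D$, and put the other clients in $\mathcal G$. Track those with $R\pi_i>1$. Then $T_0\le\sqrt2R$. Since $V\ge A^2/(NER)$, the exponential term in (15) at the longer horizon is at most $V$. The remaining terms are $O(V+A_{\mathcal P}^2\phi(R))$.

Cauchy–Schwarz and $\sum_{\mathcal P}n_i^2\le\kappa<R^2$ give

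$$
\frac{A_{\mathcal P}^2}{R^2}\le\sum_{i\in\mathcal P}\frac{a_i^2}{n_i^2}\le V,\qquad\frac{A_{\mathcal P}^2}{ER}\le\min\Big\{\frac RE,\ \sum_{i\in\mathcal P}\pi_i\Big\}V .
$$

Alternatively, make the clients of $\mathcal P$ untracked gradient clients. Their total cost is then at most $EV$. The better of the two choices gives the claim. ∎

**Remark:** The factor $\chi$ is bounded if $K$ is bounded, if $E$ is bounded, or if $E\ge R$. It equals one whenever all $p_iL_i\le\mu$, which for equal weights and a common $L$ means $N\ge L/\mu$.

## VI. Optimal Client Sampling

We now minimize the expected wall-clock time. For a threshold $\tau\in\{t_1,\dots,t_N\}$, define

$$
\hat t_i=\frac\tau K+(t_i-\tau)_+,\qquad B_1=\sum_ia_i\hat t_i^{1/2},\qquad B_2=\sum_i(a_i\hat t_i)^{2/3},
$$

$$
\mathcal T(\tau)=\frac{\tau A^2+B_1^2}{\mu E\epsilon}+\frac{\tau A+B_2^{3/2}}{\sqrt{\mu\epsilon}} .
$$

**Theorem 3 (Optimal Wall-Clock Time).** *Let $L_i=\infty$ and $\sigma_i=G_i$ for all $i$. Suppose that $\max_ia_i\le A/2$ and $\mu\epsilon\le10^{-5}\min_ia_i^2$. The least expected time that guarantees error $\epsilon$, over all $\mathbf q$, all $R\ge2$ and all algorithms, is $\asymp\min_\tau\mathcal T(\tau)$.*

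*This order is attained by Algorithm 1 with all clients tracked and proximal. For the minimizing $\tau$ and $\eta=\mu\epsilon/10^5$, take*

$$
m_i=\frac{B_1a_i}{E\eta\,\hat t_i^{1/2}}+\frac{B_2^{1/2}a_i^{2/3}}{\eta^{1/2}\,\hat t_i^{1/3}},\qquad R=\Big\lceil\frac{A^2}{E\eta}+\frac A{\sqrt\eta}+\frac1K\sum_im_i\Big\rceil .
$$

*Set $q_i=m_i/(KR)$ for $i\ge2$, and give the remaining probability to client 1.*

*Proof.* For the stated choice, (4) gives $1/n_i\le1/R+1/m_i$. Each of $A^2\phi(R)$, $\sum a_i^2/(Em_i)$ and $\sum a_i^2/m_i^2$ is at most $\eta$. The last parenthesis in (15) is therefore at most $7\eta$, and the error is at most $\epsilon$.

A round lasts at most $\tau+K\sum_iq_i(t_i-\tau)_+$ in expectation. The total time is thus at most

$$
\tau\Big(1+\frac{A^2}{E\eta}+\frac A{\sqrt\eta}\Big)+\sum_im_i\hat t_i=O(\mathcal T(\tau)).
$$

Conversely, suppose that some algorithm guarantees error $\epsilon$ with $(\mathbf q,R)$. Let $\tau$ be the largest $t_j$ with $\sum_{t_i\ge t_j}q_i\ge1/K$, and put $Q(x)=\sum_{t_i>x}q_i$. The expected time is

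$$
R\int_0^\infty\big(1-(1-Q(x))^K\big)\,dx\ge\frac R2\int_0^\infty\min\{1,KQ(x)\}\,dx=\frac{RK}2\sum_iq_i\hat t_i .
$$

By (4), this is at least $\frac12\max\{R\tau,\sum_in_i\hat t_i\}$.

Theorem 2 gives $V(R,\infty)\le\eta'$, where $\eta'=10^4\mu\epsilon<\min_ia_i^2$. This forces $\mathcal D=\emptyset$ in the minimum defining $V$, and $n_i>1$ for all $i$. Consequently, each of

$$
\frac{A^2}{ER},\qquad\frac{A^2}{R^2},\qquad\sum_i\frac{a_i^2}{En_i},\qquad\sum_i\frac{a_i^2}{n_i^2}
$$

is at most $\eta'$. The first two give $R\ge\max\{A^2/(E\eta'),A/\sqrt{\eta'}\}$. By the Cauchy–Schwarz and Hölder inequalities, the last two give

$$
\sum_in_i\hat t_i\ge\max\big\{B_1^2/(E\eta'),\ B_2^{3/2}/\sqrt{\eta'}\big\}.
$$

The expected time is therefore $\Omega(\mathcal T(\tau))$. ∎

**Remark:** For a limiting case of their approximate problem, Luo et al. [1, Corollary 2] obtain $q_i\propto p_iG_i/\sqrt{t_i}$. The first part of $m_i$ has this form, with $\hat t_i$ in place of $t_i$. The second part dominates when $E$ is large and follows a different law, $(p_iG_i)^{2/3}/\hat t_i^{1/3}$.

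## VII. Conclusion and Future Work

We proved a convergence bound for arbitrary client sampling that improves on (1) under weaker assumptions. It is minimax optimal up to absolute constants in the two ranges of Corollary 1(i) and (ii). For non-smooth losses, it also yields sampling probabilities that are optimal for wall-clock time up to a constant.

The intermediate range is not fully settled. Corollary 1(iii) loses logarithms and the factor $\chi\le K+1$, and it assumes $\sigma_i=G_i$ and a common ratio $L_i/G_i$. The bound in Theorem 2(b) uses high dimension and excludes a client that holds more than half of $A$. Our algorithm needs the problem parameters, its constants are not optimized, and we have not tested it experimentally.
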